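\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\res{\mathop{\rm res}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathfrak{d}}

\begin{document}
\title{A short proof of the degree bound for cylindrical algebraic decomposition with isolating equational constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the degree bound for CAD with isolating ECs}
\institute{}
\maketitle

\begin{abstract}
England and Davenport argued that $\ell$ equational constraints which determine the last $\ell$ of $n$ variables lower by $\ell$ the double exponent of the degree $d$ in the size of a cylindrical algebraic decomposition (CAD). We give a short and complete proof. We assume that each real solution of the constraints is isolated among the complex solutions with the same first $n-\ell$ coordinates, which is implied by their hypothesis. In place of their iterated projection we eliminate the $\ell$ variables in one step, and we justify that step by a winding number argument.

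For fixed $n$ and a fixed number of polynomials, the resulting truth-invariant CAD has $O(d^{\ell(2^{n-\ell+1}-1)})$ cells. For $\ell<n$ this exponent equals the one obtained from their degree table when $\ell\le2$, is smaller when $\ell\ge3$, and is best possible.
\end{abstract}

\section{Introduction}
\label{SEC-Intro}

A \emph{cylindrical algebraic decomposition} (CAD) partitions $\R^n$ into finitely many semi-algebraic cells, stacked above the cells of a CAD of $\R^{n-1}$. It is \emph{truth-invariant} for a formula if the formula has a single truth value on each cell. Collins devised CAD as a means of quantifier elimination \cite{ACM84}. For $m$ polynomials of degree at most $d$ in each variable, the usual bound on the number of cells has order $(md)^{2^n-1}$ for fixed $n$, and doubly exponential growth cannot be avoided \cite{BD07,DH88}.

One can do better when the formula implies some equations, called \emph{equational constraints} (ECs). Suppose there are $\ell$ of these, determining the last $\ell$ variables, and put $k=n-\ell$. England, Bradford and Davenport \cite{EBD15} lowered the double exponent of $m$ from $n$ to $k$. England and Davenport \cite{ED16} then argued that Gr\"obner bases do the same for $d$. For $k\ge1$ their analysis \cite[Section 5]{ED16} gives the dependence on $d$ as
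\begin{equation}
\label{eq:ED}
\prod_{s=0}^{\ell} d^{\,s+1}\ \prod_{r=1}^{k-1} d^{\,2^{r-1}\ell(\ell+1)+2^r}.
\end{equation}

That argument, which reappears in \cite{EBD20}, is the only one we know for this bound. It combines McCallum's projection theorems \cite{McC98,McC99,McC01}, the factorisation of iterated resultants \cite{BM09}, a comparison of multivariate resultants with Gr\"obner bases, and a recurrence for the degrees at each level. Its authors present it as a sketch, and there is an obstacle to completing it. The projection operator takes discriminants of the polynomials which are not ECs, and these can square the degree at every step, however small the ECs are. The same obstacle is noted for a closely related scheme in \cite[Section 4.6]{DEMU}.

We avoid the intermediate levels altogether. Each of the last $\ell$ coordinates, and each input polynomial, satisfies an equation of its own over the first $k$ variables. From these equations we read off one polynomial $\Delta$ in $k$ variables, of degree $O(md^{2\ell})$. An ordinary Lazard CAD for $\Delta$ then lifts directly to $\R^n$. Provided each real solution of the ECs is isolated in its complex fibre over the first $k$ variables, this gives a truth-invariant CAD with at most
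\begin{equation}
\label{eq:New}
6\ell\,(4m)^{2^k-1}\,(nd)^{\ell(2^{k+1}-1)}
\end{equation}
cells, where the $m$ polynomials include the ECs. The power of $d$ here never exceeds (\ref{eq:ED}). As in \cite{ED16}, complexity means the number of cells. The bound is for the CAD constructed below, and we make no claim about the output of the particular algorithms in \cite{ED16}.

Section \ref{SEC-CAD} fixes the setting and lists the results we quote. Section \ref{SEC-Deg} constructs $\Delta$ and proves its key property, and Section \ref{SEC-Example} gives an example. Section \ref{SEC-Complexity} counts the cells, compares the count with \cite{ED16}, and shows that the exponent of $d$ is optimal. Section \ref{SEC-Summary} concludes.

\section{CAD and equational constraints}
\label{SEC-CAD}

\subsection{Terminology and hypothesis}

The only CAD of $\R^0$ is a point. A CAD of $\R^i$ is obtained from one of $\R^{i-1}$ by cutting the cylinder over each cell along finitely many disjoint graphs of continuous semi-algebraic functions. The graphs are \emph{sections} and the remaining pieces are \emph{sectors}. Every cell is homeomorphic to some $\R^j$.

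Let $1\le\ell\le n$ and $k=n-\ell$, and write the ordered variables as
\[
x_1\prec\dots\prec x_k\prec y_1\prec\dots\prec y_\ell .
\]
Let $\phi$ be a Boolean combination of sign conditions on polynomials among
\[
f_1,\dots,f_\ell,\ g_1,\dots,g_{m-\ell}\in\mathbb{Z}[x,y],
\]
and suppose that $\phi$ implies $f_1=\dots=f_\ell=0$ over $\R$. Let $\dd\ge1$ bound the total degrees of these $m$ polynomials, and put $\delta=\dd^\ell$. If the degree in each variable is at most $d\ge 1$, we may take $\dd=nd$.

Let $V\subseteq\CC^n$ be the set of common zeros of the $f_i$. For $Z\subseteq\CC^n$ and $a\in\CC^k$ write $Z_a=\{b\in\CC^\ell:(a,b)\in Z\}$.

\begin{definition}
The ECs are \emph{isolating} if, for every real point $(a,b)$ of $V$, the point $b$ is isolated in $V_a$.
\end{definition}

This holds if every $V_a$ is finite, that is, if the ECs determine $y$ over $\CC$ as assumed in \cite[Section 3.3]{ED16}. It also holds if the ideal of the $f_i$ contains polynomials $e_i(x,y_1,\dots,y_i)$, $1\le i\le\ell$, with $e_i(a,b_1,\dots,b_{i-1},y_i)\not\equiv0$ at each real $(a,b)\in V$. Indeed, near $b$ in $V_a$ these force $y_1=b_1$, then $y_2=b_2$, and so on. This second condition is the absence of nullification, without which the lifting algorithm of \cite{ED16} reports failure.

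\subsection{Quoted results}

We use two textbook facts about complex affine varieties. The degree of a variety is the sum of the degrees of its irreducible components.

\begin{description}
\item[(B) B\'ezout's inequality \cite{Heintz83}.] The zero set of polynomials whose total degrees are bounded by $d_1,\dots,d_q\ge1$ has degree at most $d_1\cdots d_q$. The closure of a linear image of an irreducible variety $Z$ has degree at most $\deg Z$.
\item[(O) Dimension and openness {\cite[Chapter 3]{Mumford76}}.] Every component of the zero set of $\ell$ polynomials in $\CC^n$ has dimension at least $n-\ell$. Suppose $Z$ is irreducible of dimension at least $k$, and $z$ is isolated in its fibre under a polynomial map $Z\to\CC^k$. Then $\dim Z=k$, and each Euclidean neighbourhood of $z$ in $Z$ is mapped onto a neighbourhood of the image of $z$.
\end{description}

We also use the correctness of one general purpose CAD algorithm, which has nothing to do with ECs. The \emph{valuation} of a nonzero polynomial at a point $a$ is the lexicographically least exponent vector in its Taylor expansion at $a$.

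\begin{description}
\item[(L) Lazard's algorithm {\cite{Lazard94}, \cite[Algorithm 2.12, Theorem 5.1]{MPP19}}.] Given finitely many nonzero integral polynomials, this computes a CAD on whose cells each has constant valuation. A projection step takes the contents, together with the leading and trailing coefficients, discriminants and pairwise resultants of the irreducible factors involving the main variable. Over each cell, the number of sections is at most the sum of the degrees of those factors in that variable.
\end{description}

Its cell count is standard, but we include it for completeness.

\begin{lemma}
\label{lem:base}
For a nonzero polynomial in $k$ variables, of degree at most $D\ge1$ in each, Lazard's algorithm gives at most $2(2D)^{2^k-1}$ cells.
\end{lemma}
\begin{proof}
Suppose the product of the polynomials at some level has degree at most $D$ in each variable. Then each cylinder at that level is cut into at most $2D+1$ cells. Let $P$ be the product of the distinct irreducible factors involving the main variable. The product of their leading coefficients, discriminants and resultants divides $\res(P,P')$, which has degree at most $(2D-1)D$ in each variable. The contents and nonzero trailing coefficients add at most $D$. So a projection replaces $2D$ by at most $(2D)^2$, and the number of cells is at most
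\[
\prod_{i=0}^{k-1}\big(1+(2D)^{2^i}\big)=\sum_{j=0}^{2^k-1}(2D)^j\le 2(2D)^{2^k-1}.
\]
\qed
\end{proof}

\subsection{Related work}

The idea of controlling degrees by computing true eliminants with Gr\"obner bases is from \cite{ED16}. We lift trivially where the ECs fail, as in \cite{EBD15}. McCallum and Brown \cite{MB09} projected a variety along several variables at once in the case of two ECs (see also \cite[Section 5]{DEMU}), and Chen \cite{Chen23} approaches CAD with equations through covering maps. Recent work on projecting one variable at a time includes \cite{DEM26}, which reduces the second equational projection under additional conditions, and \cite{MBM26}.

Our $\Delta$ is a form of the discriminant variety of Lazard and Rouillier \cite{LR07}, for which Moroz \cite{Moroz06} proved singly exponential degree bounds. That theory describes the solutions where $\Delta\ne0$, whereas a CAD must also describe them where $\Delta=0$. For this we borrow the method which McCallum, Parusi\'nski and Paunescu \cite{MPP19} used for a single polynomial: monomial test curves, Puiseux's theorem with parameters, and trailing coefficients to control escape to infinity. We apply it to the whole variety, and prove directly what we need.

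\section{Avoiding degree growth}
\label{SEC-Deg}

Throughout this section the ECs are isolating.

\subsection{One projection polynomial}

Let $W$ be the union of the $k$-dimensional components of $V$ whose projection to $\CC^k$ is dense. It is stable under the automorphisms of $\CC$, so it is defined over $\mathbb{Q}$. Applying (O) to a component through a real point of $V$ shows that
\begin{equation}
\label{eq:open}
\text{each real point of $V$ lies in $W$, and $W\to\CC^k$ is open at that point.}
\end{equation}
If $W$ is empty then $\phi$ is false everywhere and one cell suffices, so we assume that it is not.

\begin{lemma}
\label{lem:elim}
Let $h\in\mathbb{Z}[x,y]$ have total degree at most $e\ge1$. There is a squarefree $p_h\in\mathbb{Z}[x,t]$, of positive degree in $t$ and total degree at most $e\delta$, such that $p_h(x,h(x,y))=0$ on $W$.
\end{lemma}
\begin{proof}
The graph of $h$ over $V$ is the zero set of $f_1,\dots,f_\ell,t-h$, so by (B) its degree is at most $e\delta$. Take the graphs over the components of $W$ and project them to $(x,t)$-space. Each image has dimension $k$ and projects densely to $\CC^k$, so its closure is a hypersurface whose equation involves $t$. The union of these hypersurfaces is defined over $\mathbb{Q}$, and by (B) has degree at most $e\delta$. Let $p_h$ be its squarefree equation.
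\qed
\end{proof}

These polynomials can be computed with Gr\"obner bases. If the $f_i$ generate a zero-dimensional ideal of $\mathbb{Q}(x)[y]$, then $p_h$ is the squarefree part of the minimal polynomial of $h$ modulo that ideal, scaled to be primitive over $\mathbb{Z}[x]$. Otherwise one first passes to the isolated zero-dimensional components of the ideal \cite{GTZ88}.

Let $H=\{y_1,\dots,y_\ell,g_1,\dots,g_{m-\ell}\}$, and let $\tau_h(x)$ be the lowest nonzero coefficient of $p_h$ as a polynomial in $t$. Our projection polynomial is
\begin{equation}
\label{eq:Delta}
\Delta(x):=\prod_{i=1}^{\ell}\res_t\Big(p_{y_i},\frac{\partial p_{y_i}}{\partial t}\Big)\ \prod_{h\in H}\tau_h .
\end{equation}
It is nonzero because the $p_{y_i}$ are squarefree. Each resultant is a determinant of size at most $2\delta-1$ with entries of degree at most $\delta$. Since $\dd\le\delta$, the total degree satisfies
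\begin{equation}
\label{eq:degDelta}
\deg\Delta\le\ell(2\delta-1)\delta+\ell\delta+(m-\ell)\dd\delta\le 2m\delta^2 .
\end{equation}

\subsection{Where $\Delta$ does not vanish}

Call a function \emph{zero-invariant} if it vanishes everywhere or nowhere on its domain. Given maps $x\mapsto\eta_j(x)=(\eta_{j1}(x),\dots,\eta_{j\ell}(x))$, their \emph{test functions} are
\[
h(x,\eta_j(x))\quad(h\in H)\qquad\text{and}\qquad \eta_{ji}(x)-\eta_{j'i}(x)\quad(1\le i\le\ell).
\]
The first kind govern the truth of $\phi$, and the second kind govern cylindricity.

\begin{lemma}
\label{lem:cover}
Over a small ball around any point of $U=\{x\in\CC^k:\Delta(x)\neq0\}$, the set $W$ is a finite disjoint union of graphs of holomorphic maps whose test functions are zero-invariant. In particular $W$ is a finite covering over $U$.
\end{lemma}
\begin{proof}
Over $U$ each $p_{y_i}$ has nonvanishing leading coefficient and simple roots. So over a small ball in $U$ its roots are holomorphic functions which never meet. Choosing one root for each $i$ gives finitely many disjoint graphs, whose union contains the part of $W$ over the ball. Each graph is a connected $k$-dimensional complex manifold and is open in this union. Since $W$ has dimension $k$ at each of its points, the identity theorem shows that it contains every graph it meets. The coordinate differences are zero-invariant by construction.

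Now let $u(x)=h(x,\eta_j(x))$ on one of these graphs in $W$, and write $p_h=t^\mu q$ with $q(x,0)=\tau_h(x)$. Then $u^\mu q(x,u)=0$. Near a zero of $u$ the second factor is nonzero, so $u$ vanishes there. The zero set of $u$ is thus open and closed in the ball.
\qed
\end{proof}

\subsection{Delineability over every cell}

We reach the zeros of $\Delta$ along curves which otherwise stay in $U$.

\begin{proposition}
\label{prop:delin}
Suppose the ECs are isolating, and let $C\subseteq\R^k$ be a cell on which $\Delta$ has constant valuation. Then the real points of $V$ over $C$ form the disjoint graphs of $r\le\delta$ continuous semi-algebraic maps $\sigma_1,\dots,\sigma_r:C\to\R^\ell$, whose test functions have constant sign.
\end{proposition}
\begin{proof}
For $a\in C$, each real point of $V_a$ is a component of $V_a$, so by (B) there are at most $\delta$ of them. This settles the case $k=0$, so let $k\ge1$. We first work near a fixed $a_0\in C$.

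\smallskip\noindent\emph{Moving into $U$.}
Take an integer $\beta>\deg\Delta$, put $c=(\beta^{k-1},\dots,\beta,1)$, and write $s^c=(s^{c_1},\dots,s^{c_k})$. For exponent vectors $w$ with entries below $\beta$, lexicographic order is the numerical order of $c\cdot w$. So if $v$ is the valuation of $\Delta$ on $C$, then
\[
\Delta(a+s^c)=s^{c\cdot v}Q(a,s),\qquad Q(a,0)\ne0\qquad(a\in C),
\]
with $Q$ a polynomial. Hence $a+s^c\in U$ for all $a$ in a contractible open neighbourhood $B$ of $a_0$ in $C$ and all complex $s$ in a fixed punctured disc about $0$.

Pull back the covering of Lemma \ref{lem:cover} by this map, and let $N$ be its number of sheets. The new base has fundamental group $\mathbb{Z}$, so the covering becomes trivial when $s$ is replaced by $s^{N!}$. Put $\gamma(a,s)=a+s^{N!\,c}$. For some $\rho>0$ we thus have continuous maps $\eta_1,\dots,\eta_N$ on $T=B\times\{0<|s|<\rho\}$ with
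\[
W_{\gamma(a,s)}=\{\eta_1(a,s),\dots,\eta_N(a,s)\}.
\]
Locally these are the maps of Lemma \ref{lem:cover} composed with $\gamma$. So they are holomorphic in $s$, and their test functions (taken with $x=\gamma(a,s)$) are zero-invariant on the connected set $T$. For fixed $a$, the coordinate $\eta_{ji}$ is a root of $p_{y_i}(\gamma(a,s),t)$, whose coefficients are polynomials in $s$, the leading one nonzero. It therefore grows at most like a power of $1/|s|$, and so is meromorphic at $s=0$. The same follows for all the test functions.

\smallskip\noindent\emph{Returning to $C$.}
Let $F$ be a test function which is not identically zero, so that it has no zero on $T$. By the argument principle, the order of $F(a,\cdot)$ at $s=0$ is its winding number around the circle $|s|=\rho/2$. This integer is continuous in $a$. Hence \emph{the order of $F(a,\cdot)$ at $0$ does not depend on $a\in B$}.

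The coordinates of $\eta_j$ are test functions, since $y_i\in H$. So $\eta_j(a,\cdot)$ has a pole at $0$ for every $a$ or for none. Discard the $\eta_j$ with a pole, and for the others put $\sigma_j(a)=\eta_j(a,0)$. This is the mean of $\eta_j(a,\cdot)$ on the circle, so it is continuous in $a$. Each test function of the $\sigma_j$ is the value at $s=0$ of the corresponding $F$. It vanishes exactly when $F$ is identically zero or has positive order, so it is zero-invariant on $B$. In particular, after removing repetitions, the $\sigma_j$ are distinct at every point of $B$.

\smallskip\noindent\emph{Selecting the real points.}
The set $\{\sigma_j(a)\}_j$ consists of the finite limits of points of $W_{\gamma(a,s)}$ as $s\to0$. It lies in $V_a$ because $V$ is closed, and it contains every real point of $V_a$ by (\ref{eq:open}). It is stable under conjugation, because $W$ is and $\overline{\gamma(a,s)}=\gamma(a,\bar s)$. So for fixed $j$ the closed sets $\{a:\overline{\sigma_j(a)}=\sigma_{j'}(a)\}$ partition $B$ as $j'$ varies, and one of them must be all of $B$. Thus $\sigma_j$ is real everywhere on $B$ or nowhere. Keep the real ones. They list the real points of $V_a$, and their test functions are real, continuous and zero-invariant, hence of constant sign on $B$.

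\smallskip
Finally, number the real points of each $V_a$, $a\in C$, in lexicographic order. On $B$ this order among the $\sigma_j$ does not change. So the number of real points is locally constant, the $j$th one is continuous in $a$, and the signs of the test functions are locally constant. As $C$ is connected, the number and the signs are constant. The $j$th point is defined by a first-order formula, so it is a semi-algebraic function of $a$.
\qed
\end{proof}

\section{Worked example}
\label{SEC-Example}

We take the example of \cite[Section 4]{ED16}, with its variables $w,x,y,z$ renamed $x,y_1,y_2,y_3$. The formula is $f_1=f_2=f_3=0\land g>0$, where
\begin{align*}
f_1&=y_1y_2-y_3^2-x^2, & f_2&=y_1+y_2^2+y_3+x,\\
f_3&=y_1-y_2^2+y_3-x, & g&=x+y_1+y_2+y_3.
\end{align*}
The ECs amount to $y_3=-y_1$, $y_2^2=-x$ and $y_1^2-y_1y_2+x^2=0$, so all fibres are finite. We find
\[
p_{y_1}=p_{y_3}=(t^2+x^2)^2+xt^2,\qquad p_{y_2}=t^2+x,\qquad p_g=(t-x)^2+x.
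\]
The quartic has discriminant $16x^8(4x+1)^2$, and $\tau_g=x(x+1)$. The remaining factors of $\Delta$ vanish only at $0$. So the roots of $\Delta$ are $-1$, $-\frac14$ and $0$, and they cut the line into seven cells.

There are two real solutions over $x=-\frac14$, four over $-\frac14<x<0$, one over $x=0$, and none over the other four cells. In each fibre the solutions have distinct values of $y_1$. If we cut only along the solutions, a cell with $r$ of them gains $2r$ cells at each of the three lifts. The total is $13+25+7+4=49$ cells. For comparison, \cite{ED16} reports between 73 and 335 cells with iterated resultants, and 45 or 73 with a Gr\"obner basis, according to which ECs are designated. Here there is no designation to choose.

\section{The effect on complexity}
\label{SEC-Complexity}

\subsection{The upper bound}

\begin{theorem}
\label{thm:main}
Let $\phi$ be a quantifier free formula in $n$ variables with $\ell\ge1$ isolating ECs, and put $k=n-\ell$. Suppose that the ECs and the other polynomials of $\phi$ number $m$ in all and have total degree at most $\dd\ge1$. Then one can compute a CAD of $\R^n$, truth-invariant for $\phi$, with at most
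\[
6\ell\,(4m)^{2^k-1}\,\dd^{\,\ell(2^{k+1}-1)}
\]
cells. Taking $\dd=nd$ gives the bound (\ref{eq:New}).
\end{theorem}
\begin{proof}
Apply Lazard's algorithm to $\Delta$. By (\ref{eq:degDelta}) and Lemma \ref{lem:base} this gives a CAD of $\R^k$ with at most $2(4m\delta^2)^{2^k-1}$ cells. Let $C$ be one of them, with maps $\sigma_1,\dots,\sigma_r$ as in Proposition \ref{prop:delin}.

Let $\Gamma_j^i\subseteq C\times\R^i$ be the graph of the first $i$ coordinates of $\sigma_j$, so that $\Gamma_j^0=C$. The coordinate differences have constant sign, so for fixed $i$ any two of these graphs are equal or disjoint. For $i=1,\dots,\ell$ in turn, cut the cylinder over each cell $\Gamma_j^{i-1}$ along the graphs $\Gamma_{j'}^i$ which lie in it, and leave the cylinders over all other cells uncut. Each lift introduces at most $r$ sections, and each section adds two cells. So we finish with at most $1+2\ell r\le3\ell\delta$ cells over $C$. Multiplying the two counts gives the stated bound.

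On a cell $\Gamma_j^\ell$ all the $f_i$ vanish and all the $g_i$ have constant sign. Every other cell misses $V$, so $\phi$ is false on it. Hence the CAD is truth-invariant. The indices and sample points of the cells over $C$ are obtained from the finitely many real solutions of the ECs over the sample point of $C$, which can be computed by standard methods \cite{BPR06}.
\qed
\end{proof}

\subsection{Comparison with the earlier bound}

Let $k\ge1$. The exponent of $d$ in (\ref{eq:ED}) sums to
\[
E=2^{k-1}(\ell^2+\ell+2)-\tfrac12\ell(\ell-1)-1,
\]
and so
\[
E-\ell(2^{k+1}-1)=\tfrac12(2^k-1)(\ell-1)(\ell-2)\ \ge\ 0.
\]
Theorem \ref{thm:main} therefore gives (\ref{eq:ED}) for every $\ell$, and improves on it for $\ell\ge3$. The multiplier of $2^k$ is now linear in $\ell$ instead of quadratic.

Two details of the comparison need comment. First, the closed form printed for the exponent of (\ref{eq:ED}) in \cite[equation (9)]{ED16} is $E-\ell-1$, which is a slip in the summation. Whenever that smaller number is at least $\ell(2^{k+1}-1)$, as it is for all $\ell\ge5$, Theorem \ref{thm:main} proves it too. In every other case it is not a valid bound, by Proposition \ref{prop:lower} below.

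Second, the factor $m^{2^k-2}$ quoted in \cite{ED16} comes from a count in which the lift to $\R^k$ also uses an EC \cite[Section 2.4]{ED16}, making $\ell+1$ in all. With $\ell+1$ isolating ECs, Theorem \ref{thm:main} gives $m^{2^{k-1}-1}$, which is no larger.

\subsection{The exponent is optimal}

This subsection is not needed for Theorem \ref{thm:main}.

\begin{proposition}
\label{prop:lower}
Let $k,\ell\ge1$ and $d\ge2^k$. There are $\ell$ equations of total degree $d$ in $k+\ell$ variables, with every fibre $V_a$ finite, such that any CAD truth-invariant for their conjunction (in the given variable order) has at least $\prod_{s=0}^{k}\binom{d}{2^s}^{\ell}$ cells. For fixed $k$ and $\ell$ this is $\Omega(d^{\ell(2^{k+1}-1)})$.
\end{proposition}
\begin{proof}
Put $z_1=y_1-y_2-\dots-y_\ell$ and $z_i=y_i$ for $i>1$. Let $f_i=\prod_{j=1}^d(z_i-L_{ij}(x))$, with affine functions $L_{ij}$ to be chosen. The fibres are finite. Writing $x_{k+1}=y_1$, the real solutions project to the union of the hyperplanes $x_{k+1}=\sum_iL_{i,j_i}(x)$ in $\R^{k+1}$.

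For the moment treat the coefficients of the $L_{ij}$ as indeterminates. For $0\le s\le k$, an \emph{$s$-set} is a set $S$ of pairs $(i,j)$ containing exactly $2^s$ pairs for each $i$. We attach to it an affine function
\[
M_S=\sum_{(i,j)\in S}\lambda^S_{ij}\,L_{ij}(x_1,\dots,x_{k-s},0,\dots,0),
\]
where the $\lambda^S_{ij}$ are nonzero rational functions of the coefficients of $x_{k-s+1},\dots,x_k$. For $s=0$ take every $\lambda^S_{ij}=1$. Given an $(s+1)$-set $S$, split it into two $s$-sets $S'$ and $S''$. The coefficient of $x_{k-s}$ in $M_{S'}-M_{S''}$ is a nontrivial linear combination of indeterminates which do not occur in the multipliers, so it is nonzero. Solving $M_{S'}=M_{S''}$ for $x_{k-s}$ defines $M_S$, which has the required form.

The constant term of $M_S$ involves that of $L_{ij}$ exactly when $(i,j)\in S$. So distinct $s$-sets give distinct functions. Now choose integer coefficients for which these finitely many nonvanishing conditions still hold.

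Take any truth-invariant CAD. Call an affine function of $x_1,\dots,x_{r-1}$ a \emph{wall} if its graph meets no open cell of the induced CAD of $\R^r$. Over an open cell of $\R^{r-1}$, the graph of a wall is connected and avoids the sectors, so it is a section. Distinct walls give distinct, hence disjoint, sections. This has two consequences. The number of open cells over each open cell is at least the number of walls, and two distinct walls agree at no point of an open cell.

The projection of the solution set to $\R^{k+1}$ is a union of cells with empty interior, so $M_S$ is a wall for each $0$-set. By the second consequence and induction, every $M_S$ is a wall. There are $\binom{d}{2^s}^\ell$ $s$-sets, so the first consequence gives the bound.
\qed
\end{proof}

\section{Discussion}
\label{SEC-Summary}

As regards the exponent of $d$, Theorem \ref{thm:main} says that $\ell$ isolating ECs of degree $d$ in $n$ variables cost the same as one polynomial of degree $d^\ell$ in $n-\ell+1$ variables. The proof needs no reduced projection operators, no multivariate resultants and no estimates for Gr\"obner basis elements. Nothing is projected from one of the top $\ell$ levels to the next, so there is no invariance to carry between them and no degree growth to track.

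For isolating ECs the construction also bears on two questions raised in \cite[Section 6]{ED16}.
\begin{itemize}
\item The size of a Gr\"obner basis does not affect the count, since only the polynomials $p_h$, at most $m$ in number, are kept.
\item Primitivity and well-orientedness are not required. The $p_h$ may be nullified over a cell, because the proof uses them only over $U$.
\end{itemize}
We have not treated ECs with a positive-dimensional complex fibre through a real point, or ECs which determine variables other than the last $\ell$. Nor have we bounded the running time or tested the construction beyond the example above.

\begin{thebibliography}{99}

\bibitem{ACM84}
D.S. Arnon, G.E. Collins and S. McCallum.
Cylindrical algebraic decomposition I: The basic algorithm.
\emph{SIAM J. Comput.} 13:865--877, 1984.

\bibitem{BPR06}
S. Basu, R. Pollack and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.

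\bibitem{BD07}
C.W. Brown and J.H. Davenport.
The complexity of quantifier elimination and cylindrical algebraic decomposition.
In \emph{Proc. ISSAC 2007}. ACM, 2007.

\bibitem{BM09}
L. Bus\'e and B. Mourrain.
Explicit factors of some iterated resultants and discriminants.
\emph{Math. Comp.} 78:345--386, 2009.

\bibitem{Chen23}
R. Chen.
A geometric approach to cylindrical algebraic decomposition.
Preprint, 2023.

\bibitem{DEM26}
J.H. Davenport, M. England and S. McCallum.
Enhanced CAD-based quantifier elimination with multiple equational constraints.
arXiv:2604.23873.

\bibitem{DEMU}
J.H. Davenport, M. England, S. McCallum and A.K. Uncu.
Iterated resultants and rational functions in real quantifier elimination.
arXiv:2312.16210.

\bibitem{DH88}
J.H. Davenport and J. Heintz.
Real quantifier elimination is doubly exponential.
\emph{J. Symbolic Comput.} 5:29--35, 1988.

\bibitem{EBD15}
M. England, R. Bradford and J.H. Davenport.
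Improving the use of equational constraints in cylindrical algebraic decomposition.
In \emph{Proc. ISSAC 2015}. ACM, 2015. arXiv:1501.04466.

\bibitem{EBD20}
M. England, R. Bradford and J.H. Davenport.
Cylindrical algebraic decomposition with equational constraints.
\emph{J. Symbolic Comput.} 100:38--71, 2020. arXiv:1903.08999.

\bibitem{ED16}
M. England and J.H. Davenport.
The complexity of cylindrical algebraic decomposition with respect to polynomial degree.
In \emph{Proc. CASC 2016}. Springer, 2016. arXiv:1605.02494.

\bibitem{GTZ88}
P. Gianni, B. Trager and G. Zacharias.
Gr\"obner bases and primary decomposition of polynomial ideals.
\emph{J. Symbolic Comput.} 6:149--167, 1988.

\bibitem{Heintz83}
J. Heintz.
Definability and fast quantifier elimination in algebraically closed fields.
\emph{Theoret. Comput. Sci.} 24:239--277, 1983.

\bibitem{Lazard94}
D. Lazard.
An improved projection for cylindrical algebraic decomposition.
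In \emph{Algebraic Geometry and its Applications}. Springer, 1994.

\bibitem{LR07}
D. Lazard and F. Rouillier.
Solving parametric polynomial systems.
\emph{J. Symbolic Comput.} 42:636--667, 2007.

\bibitem{McC98}
S. McCallum.
An improved projection operation for cylindrical algebraic decomposition.
In \emph{Quantifier Elimination and Cylindrical Algebraic Decomposition}, pages 242--268. Springer, 1998.

\bibitem{McC99}
S. McCallum.
On projection in CAD-based quantifier elimination with equational constraint.
In \emph{Proc. ISSAC 1999}. ACM, 1999.

\bibitem{McC01}
S. McCallum.
On propagation of equational constraints in CAD-based quantifier elimination.
In \emph{Proc. ISSAC 2001}. ACM, 2001.

\bibitem{MB09}
S. McCallum and C.W. Brown.
On delineability of varieties in CAD-based quantifier elimination with two equational constraints.
In \emph{Proc. ISSAC 2009}. ACM, 2009.

\bibitem{MPP19}
S. McCallum, A. Parusi\'nski and L. Paunescu.
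Validity proof of Lazard's method for CAD construction.
\emph{J. Symbolic Comput.} 92:52--69, 2019. arXiv:1607.00264.

\bibitem{MBM26}
L. Michel, C.W. Brown and P. Mathonet.
A new theory of projection for cylindrical algebraic decomposition.
arXiv:2612.50248.

\bibitem{Moroz06}
G. Moroz.
Complexity of the resolution of parametric systems of polynomial equations and inequations.
In \emph{Proc. ISSAC 2006}. ACM, 2006. arXiv:cs/0606031.

\bibitem{Mumford76}
D. Mumford.
\emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\end{thebibliography}
\end{document}
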